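\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1}}:}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathcal{R}}
\begin{document}

\title{On necessary and sufficient conditions for the convexity of $p^\top W\log(p)$ over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The function $p^\top W\log(p)$ is known to be convex on the positive orthant when $W$ is a symmetric, diagonally dominant, positive definite M-matrix. This note gives a necessary and sufficient condition for its convexity, valid for every real matrix $W$ and on every polyhedron $\{p>0: Bp=b\}$. With $m$ equations, convexity is decided on faces of dimension at most $2m+1$, whatever the number of variables. For nondegenerate polytopes dimension $m$ suffices, and this cannot be lowered. On the probability simplex the condition reduces to explicit inequalities in one variable, and it admits some negative definite matrices. In general it yields an exact test running in time $N^{O(m+1)}$ on inputs of length $N$. The linear growth of this exponent is optimal under the Exponential Time Hypothesis. Finally, convexity of $p^\top Wp^\alpha$ on the orthant is characterized for $0<\alpha<1$.
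\end{abstract}

\begin{IEEEkeywords}
Convexity, entropy, M-matrices, polyhedra, computational complexity
\end{IEEEkeywords}

\section{Introduction}
\noindent The guarantees of convex optimization become available once the objective is known to be convex on the feasible set \cite{boyd}. Verifying this can be difficult. It is NP-hard for quartic polynomials \cite{aopt}, for cubics over a box \cite{hall} and for signomials \cite{zheng}. Families of functions whose convex members can be described exactly are therefore useful.

\medskip\noindent The family studied here is
\begin{align}
f(p)=p^\top W\log(p)=\sum_{i,j}W_{i,j}\,p_i\log p_j ,
\end{align}
which contains the negative entropy as the case $W=I$. Mohan \cite[Theorem 1]{mohan} proved that $f$ is convex on the positive orthant if $W$ is a symmetric, diagonally dominant, positive definite M-matrix, and asked for necessary and sufficient conditions. On the whole orthant the answer is close to that theorem and to the classical convexity of entropy production \cite{spohn}. However, entropies are usually optimized under linear constraints, such as normalization or prescribed moments. The class of convex examples then grows. For instance, $W=-2I-\mathbf 1\mathbf 1^\top$ is negative definite, yet $f$ is convex on the probability simplex.

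\medskip\noindent The first part of this note answers the question for every real $W$ and every system of linear constraints. Theorem 1 attaches an explicit function to each face of the feasible set and shows that faces of small dimension decide convexity. Corollary 2 is the unconstrained case and contains Mohan's theorem. Theorem 3 treats the simplex and finds the exact modulus of convexity relative to the negative entropy.

\medskip\noindent Two earlier ideas are used. The first is Mohan's observation that the Hessian of $f$ is linear in $p$ after a diagonal scaling. The second is to fix a likelihood ratio and move to an extreme point. Ordentlich and Polyanskiy \cite{op} used this to show that strong data processing constants are determined by binary inputs.

\medskip\noindent The second part determines the cost of recognizing convexity as a function of the number of constraints (Theorems 4 and 5). The last result, Theorem 6, replaces the logarithm by a concave power. To the author's knowledge, Theorems 1 and 3--6 are new, apart from the special cases credited in the discussion following the proofs. Section II collects the tools, Section III contains the results, and Section IV lists what remains open.

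\section{Preliminaries}
\noindent The reals and the positive reals are written $\R$ and $\R_+$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $\circ$ is the element-wise product. Logarithms, powers and inequalities of vectors are also element-wise. The submatrix of $B$ with columns in $T$ is $B_T$. The matrix $W\in\R^{n\times n}$ need not be symmetric, and
\begin{align}
r_i=\sum_jW_{i,j},\qquad \ell_j(p)=\sum_iW_{i,j}p_i .
\end{align}
Thus $f(p)=\sum_j\ell_j(p)\log p_j$. For $i\ne j$, put $a_{ij}=-W_{i,j}$. The convention $0\log0=0$ is used.

\head{Z-matrix} $W$ is a Z-matrix if $a_{ij}\ge0$ for all $i\neq j$.

\head{Convex function \cite{boyd}} A smooth function on a relatively open convex set is convex if and only if its second derivative is nonnegative at every point in every tangent direction.

\head{Regular face} Let $B\in\R^{m\times n}$ have rank $m\ge0$, and let
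\begin{align}
S=\{p\in\R_+^n: Bp=b\}
\end{align}
be nonempty. Inequality constraints fit this form through slack variables, with zero rows and columns added to $W$. For $T\subseteq\{1,\dots,n\}$, let $S_T$ be the set of $p\ge0$ with $Bp=b$ and support exactly $T$. A nonempty $S_T$ is called a face. It is relatively open, and its tangent vectors are the solutions of $Bv=0$ supported in $T$.

A face is \emph{regular} if $B_T$ has rank $m$, in which case its dimension is $|T|-m$. The system is \emph{nondegenerate} if all faces are regular. This holds whenever $b$ is not in the span of fewer than $m$ columns of $B$, and so for almost every $b$.

\head{Carath\'eodory's Theorem \cite{schrijver}} A nonnegative combination of vectors in $\R^d$ is a nonnegative combination of at most $d$ of them.

\head{Basic solutions \cite{schrijver}} If $A$ has $d$ rows and $\{p\ge0:Ap=c\}$ is nonempty and bounded, every linear function attains its minimum over this set at a point with at most $d$ nonzero entries.

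\head{Renegar's Theorem \cite{renegar}} Consider $s$ polynomial equations and inequalities, strict or not, in $k$ real variables, with degrees at most $d\ge2$ and integer coefficients of at most $L$ bits. Their solvability can be decided in time $L^{O(1)}(sd)^{O(k)}$.

\head{Hardness of Clique \cite{karp,chen}} Deciding whether a graph on a vertex set $V$ has a clique of size $k$ is NP-complete. The Exponential Time Hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables. Under ETH, the clique problem cannot be solved in time $g(k)|V|^{o(k)}$ for any computable $g$.

\section{The Main Results}
\noindent The function $f$ may blow up at the boundary of $S$, so it cannot simply be restricted to a face. Its place on $S_T$ is taken by
\begin{align}
f_T(p)=\sum_{j\in T}\ell_j(p)\log p_j+\sum_{j\notin T}\ell_j(p)\log|\ell_j(p)| .
\end{align}

\head{Theorem 1} Let $W$ be any real $n\times n$ matrix. The function $p^\top W\log(p)$ is convex on $S$ if and only if, on every regular face $S_T$ of dimension at most $2m+1$,
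\begin{itemize}
\item[(a)] $\ell_j\le0$ for all $j\notin T$, and
\item[(b)] $f_T$ is convex.
\end{itemize}
The bound $2m+1$ may be replaced by $m+1$ if the system is nondegenerate, and by $m$ if in addition $S$ is bounded. For every $m\ge1$, the last bound cannot be replaced by $m-1$.

\head{Proof} For $p,x\in\R^n$, define the polynomial
\begin{align}\label{eq:col}
H(p,x)=\sum_j\left[2\ell_j(p\circ x)\,x_j-\ell_j(p)\,x_j^2\right].
\end{align}
For $p>0$, this is the second derivative of $f$ at $p$ in the direction $v=p\circ x$. Since $2x_ix_j-x_j^2=x_i^2-(x_i-x_j)^2$,
\begin{equation}\label{eq:row}
\begin{aligned}
H(p,x)&=\sum_ip_i\,q_i(x),\quad\text{where}\\
q_i(x)&=r_ix_i^2+\sum_{j\ne i}a_{ij}(x_i-x_j)^2 .
\end{aligned}
\end{equation}
Call $(p,x)$ \emph{admissible} if $p\ge0$, $Bp=b$ and $B(p\circ x)=0$. Say that a face $S_T$ \emph{passes} if $H(p,x)\ge0$ for all admissible pairs with $p\in S_T$. Then $f$ is convex on $S$ exactly when $S$ itself passes.

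\step{Step 1: A face passes if and only if (a) and (b) hold.}
Fix $p\in S_T$. As $x$ ranges over its admissible values, $v=p\circ x$ ranges over the tangent vectors of $S_T$. Each coordinate $x_j$ with $j\notin T$ is unconstrained, does not affect $v$, and occurs in \eqref{eq:col} only in the term
\begin{align}\label{eq:free}
2\ell_j(v)x_j-\ell_j(p)x_j^2 .
\end{align}
If $\ell_j(p)>0$, this term is unbounded below. So passing implies (a).

Now assume (a), and let $j\notin T$. Since $S_T$ is relatively open, $\ell_j$ is either identically zero or everywhere negative on it. In the first case $\ell_j(v)=0$, and \eqref{eq:free} vanishes. In the second case the minimum of \eqref{eq:free} over $x_j$ is $\ell_j(v)^2/\ell_j(p)$. In both cases the minimum equals the second derivative of $\ell_j\log|\ell_j|$ along $v$. Hence the minimum of $H(p,x)$ over all $x_j$ with $j\notin T$ is the second derivative of $f_T$ along $v$. Given (a), passing is therefore equivalent to (b).

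\step{Step 2: If $f$ is convex on $S$, every regular face passes.}
Let $S_T$ be regular, and let $(p,x)$ be admissible with $p\in S_T$. Fix $p^0\in S$. Since $B_T$ has rank $m$, some vector $w$ supported in $T$ satisfies $Bw=B(p^0\circ x)$. For $0<\epsilon<1$, put
\begin{align}
p^\epsilon=(1-\epsilon)p+\epsilon p^0,\qquad
x_i^\epsilon=x_i-\epsilon w_i/p_i^\epsilon .
\end{align}
Then $p^\epsilon\in S$ and
\begin{align}
B(p^\epsilon\circ x^\epsilon)=\epsilon B(p^0\circ x)-\epsilon Bw=0,
\end{align}
so $H(p^\epsilon,x^\epsilon)\ge0$. Because $w_i=0$ wherever $p_i=0$, the pair $(p^\epsilon,x^\epsilon)$ tends to $(p,x)$ as $\epsilon\to0$. Thus $H(p,x)\ge0$.

\step{Step 3: If $f$ is not convex on $S$, a small regular face fails.}
Take an admissible pair with $p\in S$ and $H(p,x)<0$. Keep $x$ fixed, write $B_i$ for column $i$ of $B$, and set
\begin{align}
c_i=\big(B_i,\;x_iB_i,\;q_i(x)\big)\in\R^{2m+1}.
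\end{align}
By \eqref{eq:row}, $\sum_ip_ic_i=(b,0,H(p,x))$. Let $T_0$ index $m$ independent columns of $B$. Apply Carath\'eodory's theorem to $\sum_{i\notin T_0}p_ic_i$, and leave the coefficients in $T_0$ unchanged. This gives $p'\ge0$ with $\sum_ip_i'c_i=\sum_ip_ic_i$, whose support $T$ contains $T_0$ and has at most $3m+1$ elements. So $(p',x)$ is admissible, $H(p',x)<0$, and $S_T$ is regular of dimension at most $2m+1$.

In the nondegenerate case regularity is automatic, so one may take $T_0=\emptyset$ and obtain $|T|\le2m+1$. Suppose $S$ is also bounded. The set of $p'$ for which $(p',x)$ is admissible contains $p$, lies in the closure of $S$, and is cut out of $\{p'\ge0\}$ by $2m$ equations. The linear function $H(\cdot,x)$ therefore attains its negative minimum over this set at a point with $|T|\le2m$. Steps 1--3 prove all three equivalences.

\step{Step 4: The bound $m$ is sharp.}
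Take $n=2m$ and the constraints $p_s+p_{s+m}=1$ for $1\le s\le m$. This system is nondegenerate, and $S$ is an $m$-dimensional cube. Its admissible pairs are
\begin{equation}
\begin{aligned}
(p_s,p_{s+m})&=\tfrac12(1+y_s,\;1-y_s),\\
(x_s,x_{s+m})&=\xi_s(1-y_s,\;-1-y_s),
\end{aligned}
\end{equation}
with $y\in[-1,1]^m$ and $\xi\in\R^m$. With $z=(\mathbf 1,-\mathbf 1)$, let
\begin{align}
W^0=-\begin{bmatrix}3I&I\\I&3I\end{bmatrix},\quad W^1=(4m-2)I-zz^\top,
\end{align}
and let $H^0,H^1$ be the associated polynomials. Formula \eqref{eq:row} gives $H^0=4\sum_sy_s^2\xi_s^2$. Where $H^0=0$, every product $y_s\xi_s$ vanishes, and \eqref{eq:col} gives
\begin{align}
H^1=(4m-2)\|\xi\|^2-4(\mathbf 1^\top\xi)^2 .
\end{align}
At $y=0$, $\xi=\mathbf 1$ this equals $-2m$. So $W=W^0+\epsilon W^1$ gives a nonconvex $f$ for every $\epsilon>0$.

Now let $K$ be the compact set where $y$ is on the boundary of the cube and $\|\xi\|=1$. At a point of $K$ with $H^0=0$, some $\xi_s$ vanishes, so $H^1\ge2$ by Cauchy--Schwarz. Hence $H^0$ is bounded away from zero on $K\cap\{H^1\le0\}$, and $H^0+\epsilon H^1>0$ on $K$ for small $\epsilon>0$. For such $\epsilon$, all faces of dimension less than $m$ pass. \done

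\noindent The dimensions in Theorem 1 do not depend on $n$. With no constraints only the coordinate rays matter, and on the simplex only the vertices and edges do. These two cases are worked out next.

\head{Corollary 2} The function $p^\top W\log(p)$ is convex on $\R_+^n$ if and only if $W$ is a Z-matrix with $W\mathbf 1\ge0$.

\head{Proof} Take $m=0$. The face $\{0\}$ imposes no condition. For $T=\{i\}$, condition (a) says that $W_{i,j}\le0$ for $j\neq i$. Also, $f_T$ is $r_ip_i\log p_i$ plus a linear function, so (b) says that $r_i\ge0$. \done

\noindent Corollary 2 removes symmetry and definiteness from \cite[Theorem 1]{mohan}, and is included mainly for comparison. Its sufficiency also follows from the classical joint convexity of $u\log(u/w)$, and for symmetric $W$ its necessity is implicit in Mohan's proof. On the simplex $\Delta=\{p\in\R_+^n:\mathbf 1^\top p=1\}$ the row sums may be negative, and the next theorem says by exactly how much.

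\head{Theorem 3} Let $n\ge2$. For a Z-matrix $W$, indices $i\ne k$ and $0<t<1$, define
\begin{equation}
\begin{aligned}
\Phi_{ik}(t)={}&tr_i+(1-t)r_k+\frac{a_{ik}}{t}+\frac{a_{ki}}{1-t}\\
&+\sum_{j\ne i,k}\frac{a_{ij}a_{kj}}{(1-t)a_{ij}+ta_{kj}},
\end{aligned}
\end{equation}
with $0/0=0$, and let
\begin{align}
\kappa(W)=\min_{i<k}\ \inf_{0<t<1}\Phi_{ik}(t).
\end{align}
For a real matrix $W$, the function $p^\top W\log(p)$ is convex on $\Delta$ if and only if $W$ is a Z-matrix and $\kappa(W)\ge0$. More generally, $p^\top W\log(p)-\lambda\,p^\top\log(p)$ is convex on $\Delta$ if and only if $W$ is a Z-matrix and $\lambda\le\kappa(W)$.

\head{Proof} The simplex is bounded and nondegenerate, with $m=1$. By Theorem 1 and Step 1 of its proof, $f$ is convex exactly when all vertices and edges pass.

At the vertex $e_i$, admissibility means $x_i=0$, and then $H=\sum_{j\ne i}a_{ij}x_j^2$. So all vertices pass if and only if $W$ is a Z-matrix. Assume this from now on.

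At $p=(1-t)e_i+te_k$, admissibility means $(x_i,x_k)=\xi(t,t-1)$ for some $\xi\in\R$. If $\xi=0$, then $H\ge0$ by \eqref{eq:row}. Otherwise scale $x$ so that $\xi=1$. Then $x_i-x_k=1$, and
\begin{equation}
\begin{aligned}
H={}&(1-t)(r_it^2+a_{ik})+t\big(r_k(1-t)^2+a_{ki}\big)\\
&+\sum_{j\ne i,k}\big[\beta_j(x_i-x_j)^2+\gamma_j(x_k-x_j)^2\big],
\end{aligned}
\end{equation}
where $\beta_j=(1-t)a_{ij}$ and $\gamma_j=ta_{kj}$. The minimum of the $j$th summand over $x_j$ is $\beta_j\gamma_j/(\beta_j+\gamma_j)$. The minimum of $H$ is therefore $t(1-t)\Phi_{ik}(t)$, which proves the first claim. Replacing $W$ by $W-\lambda I$ subtracts $\lambda$ from every $\Phi_{ik}$, which proves the second. \done

\noindent Each $\Phi_{ik}$ is convex in $t$, so $\kappa(W)$ is obtained from $\binom n2$ convex problems in one variable. As an example, let $L$ be the Laplacian of a simple graph with adjacency matrix $A$. Every infimum is attained at $t=1/2$, and
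\begin{align}
\kappa(L)=\min_{i\ne k}\,(4A+A^2)_{i,k}.
\end{align}
The complete graph has $L=nI-\mathbf 1\mathbf 1^\top$ and $\kappa(L)=n+2$. Hence $W=-cI-\mathbf 1\mathbf 1^\top$ gives a convex function on $\Delta$ exactly when $c\le2$, as claimed in the introduction.

\medskip\noindent If $W$ is a Z-matrix with zero row sums, $-W$ generates a Markov chain. Then $H$ is the rate of decrease of $\sum_iv_i^2/p_i$ when $p$ and $v$ both evolve under that chain. This case of Theorem 3 should thus be regarded as an infinitesimal form of the result in \cite{op}. The next two theorems return to general constraints.

\head{Theorem 4} For rational $W,B,b$ of total bit length $N$, convexity of $p^\top W\log(p)$ on $S$ can be decided exactly in time $N^{O(m+1)}$. In particular, the time is polynomial for every fixed $m$.

\head{Proof} By Theorem 1 it suffices to examine the sets $T$ with $|T|\le3m+1$, of which there are at most $(n+1)^{3m+1}$. For each, a rank computation and linear programming decide whether $S_T$ is a regular face and whether (a) holds. If both are true, linear programming also finds the set $J$ of indices $j\notin T$ with $\ell_j<0$ on $S_T$. The second derivative of $f_T$ along a tangent vector $v$ is
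\begin{align}\label{eq:rat}
\sum_{j\in T}\left[\frac{2\ell_j(v)v_j}{p_j}-\frac{\ell_j(p)v_j^2}{p_j^2}\right]+\sum_{j\in J}\frac{\ell_j(v)^2}{\ell_j(p)} .
\end{align}
Multiply \eqref{eq:rat} by $\prod_{j\in T}p_j^2\prod_{j\in J}(-\ell_j(p))$, which is positive on $S_T$. The result is a polynomial $P$ of degree at most $2n+1$ in $2|T|\le6m+2$ variables. It has at most $(2n+2)^{6m+2}$ monomials, its coefficients have $N^{O(1)}$ bits, and it can be expanded in time $N^{O(m+1)}$. Condition (b) fails exactly when the system
\begin{align}
p_T>0,\quad B_Tp_T=b,\quad B_Tv_T=0,\quad P<0
\end{align}
is solvable. After clearing denominators, Renegar's theorem decides this in time $N^{O(m+1)}$. \done

\noindent The exponent in Theorem 4 grows linearly with the number of constraints. Under ETH this is unavoidable, even for symmetric matrices.

\head{Theorem 5} Under ETH, convexity of $p^\top W\log(p)$ on $S$ cannot be decided in time $g(m)N^{o(m)}$ for any computable $g$. Unconditionally, the problem is coNP-hard when $m$ is part of the input. Both statements hold for bounded $S$ and symmetric Z-matrices with polynomially bounded integer entries.

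\head{Proof} Let $G$ be a simple graph on $V$, and let $2\le k\le|V|$. It suffices to construct, in polynomial time, an instance with $m=2k$ which is convex exactly when $G$ has no clique of size $k$.

\step{Step 1: The construction.}
The coordinates are three \emph{hubs} $h_+,h_-,h_0$ and the triples $(\sigma,c,s)$ with $\sigma=\pm1$, $1\le c\le k$ and $s\in V$. The triples with given $(\sigma,c)$ form a \emph{group}, and $\sigma$ is their \emph{side}. A \emph{transversal} is a set consisting of one triple from each of the $2k$ groups.

Define a graph $\Gamma$ on the coordinates. Join $h_\sigma$ to every triple of side $\sigma$, and leave $h_0$ isolated. Join $(+1,c,s)$ to $(-1,c',s')$ if
\begin{itemize}
\item $c=c'$ and $s\ne s'$, or
\item $c\ne c'$ and $ss'$ is not an edge of $G$ (this includes $s=s'$).
\end{itemize}
A transversal contains no edge of $\Gamma$ exactly when its two sides select the same vertices $s_1,\dots,s_k$ and these form a clique of size $k$.

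Let $a_{ij}=3k$ on the edges of $\Gamma$ and $a_{ij}=0$ elsewhere. Let $r_i=-1$ for triples and $r_i=0$ for hubs. These values determine a symmetric Z-matrix $W$.

Write $\mu_{\sigma,c}(p)$ for the sum of $p$ over a group. The constraints are that the $2k$ numbers $\sigma(\mu_{\sigma,c}(p)-1)$ coincide and that the three hub coordinates sum to $1$. These are $2k$ independent equations. They have a positive solution, and they force every group sum to be at most $2$. So $S$ is nonempty and bounded.

\step{Step 2: A clique destroys convexity.}
Let $C$ be a transversal containing no edge of $\Gamma$, and let $p$ be the indicator vector of $T=C\cup\{h_0\}$. Then $p\in S_T$. Every column of $B$ equals a column of $B_T$, so this face is regular.

For a triple $i$ of side $\sigma$, put $x_i=\sigma$ if $i\in C$ and $x_i=-\sigma$ otherwise. Put $x_{h_\sigma}=\sigma$ and $x_{h_0}=0$. The pair $(p,x)$ is admissible. Every neighbor $j$ of an element $i\in C$ has $x_j=x_i$, so $q_i(x)=-1$. Hence $H(p,x)=-2k<0$, and $f$ is not convex by Step 2 of Theorem 1.

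\step{Step 3: A decomposition.}
Suppose now that $G$ has no clique of size $k$. Let $(p,x)$ be admissible with $p\in S$, and put $v=p\circ x$. Then $\mu_{\sigma,c}(v)=\sigma\theta$ for a common $\theta$. Replacing $x$ by $-x$ if needed, assume $\theta\ge0$.

If $i$ is a hub or $x_i=0$, then $q_i(x)\ge0$. Let $U$ be the set of remaining indices. For $i\in U$ put $u_i=|x_i|$ and
\begin{align}
\psi_i=\frac{q_i(x)}{u_i}=-u_i+3k\sum_{j\sim i}\frac{(x_i-x_j)^2}{u_i},
\end{align}
where $\sim$ is adjacency in $\Gamma$. Then $H(p,x)\ge\sum_{i\in U}|v_i|\psi_i$.

The vector $(|v_i|)_{i\in U}$ is a nonnegative combination of indicator vectors of sets $C\subseteq U$ of two kinds:
\begin{itemize}
\item[(i)] pairs within a group on which $x$ has opposite signs;
\item[(ii)] transversals on which the sign of $x$ equals the side.
\end{itemize}
Indeed, while some group has entries of $v$ of opposite signs, choose two such entries and reduce both absolute values by the smaller one. When this stops, the remaining nonzero entries of each group have sign $\sigma$ and absolute sum $\theta$. Multiples of transversals can then be removed in the same way until nothing is left. It remains to prove $\sum_{i\in C}\psi_i\ge0$ for both kinds of sets.

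\step{Step 4: The two estimates.}
A pair $\{i,j\}$ of kind (i) has a common neighboring hub $h$, and $|x_i-x_j|=u_i+u_j$. By Cauchy--Schwarz,
\begin{align}
\frac{(x_i-x_h)^2}{u_i}+\frac{(x_j-x_h)^2}{u_j}\ge u_i+u_j ,
\end{align}
so $\psi_i+\psi_j\ge0$.

A transversal $C$ of kind (ii) contains an edge $\{i_+,i_-\}$ of $\Gamma$, with $i_\sigma$ of side $\sigma$. Put $\eta_\sigma=\sigma x_{h_\sigma}$. For $i\in C$ of side $\sigma$, put
\begin{align}
\delta_i=\frac{(x_i-x_{h_\sigma})^2}{u_i}=\frac{(u_i-\eta_\sigma)^2}{u_i}.
\end{align}
The inequalities $\eta_\sigma^2\ge0$ and $(\eta_\sigma-2u_{i_\sigma})^2\ge0$ give
\begin{align}
\delta_i\ge u_i-2\eta_\sigma,\qquad \delta_{i_\sigma}\ge2\eta_\sigma-3u_{i_\sigma}.
\end{align}
Adding them yields $u_i\le\delta_i+\delta_{i_\sigma}+3u_{i_\sigma}$. Summing over $C$,
\begin{equation}
\begin{aligned}
\sum_{i\in C}u_i&\le(k+1)\sum_{i\in C}\delta_i+3k(u_{i_+}+u_{i_-})\\
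&\le3k\sum_{i\in C}\delta_i+3k\,\frac{(x_{i_+}-x_{i_-})^2}{u_{i_+}},
\end{aligned}
\end{equation}
where the last line uses $x_{i_+}-x_{i_-}=u_{i_+}+u_{i_-}$. The terms on the right are distinct nonnegative terms of $\sum_{i\in C}(\psi_i+u_i)$. Hence $\sum_{i\in C}\psi_i\ge0$. Therefore $H(p,x)\ge0$, and $f$ is convex on $S$. \done

\noindent Mohan \cite{mohan} also asked what happens when the logarithm is replaced by another function. Since $(p^\alpha-\mathbf 1)/\alpha\to\log(p)$ as $\alpha\to0$, and linear terms do not affect convexity, the concave powers are a natural deformation. They too admit an exact criterion.

\head{Theorem 6} Let $0<\alpha<1$, and let $W$ be any real $n\times n$ matrix. The function $F(p)=p^\top Wp^\alpha$ is convex on $\R_+^n$ if and only if $W$ is a Z-matrix and $F\ge0$ on $\R_+^n$.

\head{Proof} The second derivative of $F$ at $p$ along $p\circ x$ is $\alpha Q$, where
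\begin{align}
Q=\sum_{i,j}W_{i,j}\,p_ip_j^\alpha\left[2x_ix_j-(1-\alpha)x_j^2\right].
\end{align}
Suppose $F$ is convex. The choice $x=\mathbf 1$ gives $F(p)\ge0$. The choice $x=e_j$ gives
\begin{align}
(1+\alpha)W_{j,j}p_j\ge(1-\alpha)\sum_{i\ne j}W_{i,j}p_i ,
\end{align}
and letting a single $p_i$ tend to infinity shows $W_{i,j}\le0$.

Conversely, assume both conditions, and put $z_i=|x_i|^{2/(1+\alpha)}$. The AM--GM inequality with weights $(1-\alpha)/2$ and $(1+\alpha)/2$ gives
\begin{align}
2x_ix_j-(1-\alpha)x_j^2\le(1+\alpha)z_iz_j^\alpha ,
\end{align}
with equality when $i=j$. Since $W_{i,j}\le0$ for $i\ne j$, it follows that $Q\ge(1+\alpha)F(p\circ z)$. By continuity $F$ is nonnegative on the closed orthant, so $Q\ge0$. \done

\noindent For the matrices considered in \cite[Theorem 1]{mohan}, convexity of $F$ already follows from the known joint convexity of $(u-w)(u^\alpha-w^\alpha)$ \cite{chafai}. Theorem 6 describes all the matrices for which $F$ is convex. Its condition is also a convex problem: for a Z-matrix, the substitution $u=p^{1+\alpha}$ turns $F$ into a linear function minus a nonnegative combination of weighted geometric means. By homogeneity, it suffices to minimize this convex function over the simplex.

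\section{Conclusion}
\noindent Convexity of $p^\top W\log(p)$ has been characterized for all real matrices and all linear constraints, which answers the question of \cite{mohan} for this function. The resulting test is polynomial for a fixed number of constraints, and its exponent has the optimal order under ETH. Two questions are left open. One is whether the dimension bound $2m+1$ can be lowered for degenerate systems. The other is whether Theorem 6 has a counterpart under linear constraints, where the linearity in $p$ used for Theorem 1 is no longer available.

\end{document}
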